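# On the best decay of the steplengths in the primal–dual hybrid gradient method for anisotropic total variation denoising

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast the steplengths of the primal–dual hybrid gradient method, without extrapolation, should vary for anisotropic Total Variation denoising of two-dimensional images with Gaussian noise. The primal steplength is $\theta_k=(1+ak)^{-\alpha}$, with $a$ below an absolute constant, and the dual one is $\tau_k=s/\theta_k$, with $s\|A\|^2\le1$, where $A$ is the discrete gradient. For $0\le\alpha<1$, the expected squared distance from the minimizer at each pixel is at most $C\exp(-ck^{\nu})$, where $\nu=\min\{1-\alpha,(1+\alpha)/3\}$. This holds for every positive noise level and regularization parameter. The constants depend neither on the image, which takes values in $[0,1]$, nor on its size. The exponent $\nu$ is sharp and reaches its maximum $1/2$ at $\alpha=1/2$. On large images, no choice of scalar steplengths improves on the exponent $1/2$, even with adaptivity or extrapolation, provided that the first dual step is bounded below and the linearized iteration grows at most polynomially.

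**Keywords** Primal–Dual Hybrid Gradient method · Total Variation · Steplength selection · Average-case complexity · Error bounds

## 1 Introduction

Image denoising seeks to recover an object $\tilde x$, defined on a set $V\subset\mathbb Z^2$ of $n$ pixels, from a noisy observation. We consider the model

$$g=\tilde x+\sigma\xi,\qquad \tilde x\in[0,1]^V,\quad\sigma>0,\tag{1}$$

where the $\xi_i$ are independent standard Gaussian variables and $\tilde x$ is otherwise arbitrary. Let $E$ be any set of edges joining pixels at $\ell_\infty$ distance one, with weights $0<\beta_e\le\beta$. Orient each edge $e=(i,j)$ and set $(Ax)_e=x_i-x_j$. The anisotropic Total Variation (TV) restoration $x^*$ solves

$$\min_x\ \tfrac12\|x-g\|^2+\sum_{e\in E}\beta_e|(Ax)_e|.\tag{2}$$

The Primal–Dual Hybrid Gradient (PDHG) method of Zhu and Chan [21] treats such problems with increasing dual steps $\tau_k$ and decreasing primal steps $\theta_k$. Bonettini and Ruggiero [7] proved convergence for *a priori* sequences of this kind. In their experiments, which concern isotropic TV and Poisson data, the tail of the error for $\theta_k=1/(ak+b)$ depends mainly on $a$. They left the selection of the sequences open and proposed to look for an adaptive rule.

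The available rates do not settle this question. Constant steplengths are analyzed in [12,14], and an ergodic $O(1/k)$ rate for matrix games is proved in [17]. The accelerated methods of [6,10] have squared error $O(1/k^2)$ per pixel, independently of $n$. For a fixed instance, Hoffman's bound [15] leads to linear convergence, which can be accelerated by restarts or tuned momentum [5,18]. The resulting rate depends on a condition number which may grow like a power of $n$.

The aim of this paper is to solve the selection problem for (1)–(2). We study the sequences

$$\theta_k=(1+ak)^{-\alpha},\qquad\tau_k=s/\theta_k,\qquad 0\le\alpha\le1,\quad 0<a\le a_0,\quad s>0,\quad s\|A\|^2\le1,\tag{3}$$

where $a_0$ is an absolute constant, and we put

$$\nu(\alpha)=\min\{1-\alpha,\ (1+\alpha)/3\}.$$

There are two main contributions.

- For $\alpha<1$, the expected squared error at every pixel is at most $C\exp(-ck^{\nu(\alpha)})$, uniformly in the image and in its size (Theorem 3). For $\alpha=1$ the decay is polynomial, with exponent proportional to $1/a$. On the standard grid both estimates are sharp, up to a logarithmic or a constant factor in the exponent, respectively (Theorem 4). The best choice is thus $\theta_k\sim k^{-1/2}$, $\tau_k\sim k^{1/2}$.
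- On large standard grids, every stable choice of the parameters, in the sense of Definition 2, leaves a squared error per pixel of at least $\exp(-C\sqrt k\log^{3/2}k)$ with high probability (Theorem 5). The parameters may depend on the data, and extrapolation is allowed. Within this class, adaptivity cannot improve the exponent $1/2$.

The upper bound has two ingredients. The first is a rate for PDHG with variable steps under an error bound (Theorem 1). It uses a multiplier of Zames–Falb type [20], a tool applied to optimization algorithms in [16]. Continuous dynamics with slowly vanishing damping are studied in [4].

The second ingredient is that noise makes the almost flat zones of $x^*$ small. The level sets of $x^*$ are ground states of a random field Ising model. Exponential decay of correlations for this model is proved in [1,11] for constant mean and equal nearest-neighbour weights. We need arbitrary images, so we include a proof of the estimate that we use. It combines the surface tension formula of [2,3] with a comparison of perturbed fields in the spirit of [11].

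The lower bounds use rare slow regions, as in the theory of Lifshitz tails, and residual polynomials, as in the average-case analysis of quadratic problems [19].

Section 2 collects the preliminary material. Section 3 analyzes the scheme, Section 4 applies the analysis to noisy images, and Section 5 contains the lower bounds.

## 2 Definitions and preliminary results

We write $\|\cdot\|$ for the Euclidean norm and $P_Y$ for the projection onto $Y$. On $\mathbb Z^2$, $|\cdot|$ is the $\ell_\infty$ norm and $B(z,R)$ is the corresponding closed ball.

The constants $c,C>0$ may change from line to line. They are absolute in Section 3. Afterwards they may depend on $\beta,\sigma$ and on the parameters of the steplength rule, but never on the graph, on $\tilde x$ or on $k$.

### 2.1 The dual problem

Let $Y\ni0$ be compact and convex, and let $x^*$ minimize $\frac12\|x-g\|^2+\max_{y\in Y}\langle Ax,y\rangle$. Problem (2) corresponds to $Y=\prod_e[-\beta_e,\beta_e]$. The dual problem is to minimize $\frac12\|g-A^Ty\|^2$ over $Y$, and its solution set is

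$$Y^*=\{y\in Y:\ A^Ty=g-x^*\}.$$

For $y\in Y$ and $y^*\in Y^*$, the dual suboptimality is

$$\Gamma(y)=\tfrac12\|A^T(y-y^*)\|^2+\ell(y),\qquad \ell(y)=\langle Ax^*,y^*-y\rangle\ge0.$$

Neither term depends on the choice of $y^*$. For problem (2) we have $\|A^Ty\|_\infty\le8\beta$ on $Y$.

### 2.2 Level sets and flows

For disjoint $S,S'\subset V$, let $\beta(S,S')$ be the total weight of the edges joining them. For $h\in\mathbb R^V$ put $h(S)=\sum_{i\in S}h_i$ and

$$H_h(S)=\beta(S,V\setminus S)-h(S).$$

**Proposition 1** [8,9]. *For every $t$, the set $\{i:x_i^*>t\}$ is the smallest minimizer of $H_{g-t}$.*

Given $\Omega\subset V$, let $S^+_\Omega(h)$ be the smallest minimizer of $H_h$ among the sets containing $V\setminus\Omega$. Let $S^-_\Omega(h)$ be the smallest minimizer among the subsets of $\Omega$. For $h\le h'$ we have the submodularity inequality

$$H_h(S\cap S')+H_{h'}(S\cup S')\le H_h(S)+H_{h'}(S').\tag{4}$$

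It shows that $S^\pm_\Omega(h)$ increase with $h$, and that

$$S^-_{\Omega'}\subset S^-_\Omega\subset S^+_\Omega\subset S^+_{\Omega'}\qquad\text{for }\Omega'\subset\Omega.\tag{5}$$

Define $\mathcal C_\Omega(h)=S^+_\Omega(h)\setminus S^-_\Omega(h)$ and $G_\Omega(h)=H_h(S^-_\Omega(h))-H_h(S^+_\Omega(h))$. Differentiating the two minimum values gives

$$G_\Omega(h+w)-G_\Omega(h)=\int_0^1w\big(\mathcal C_\Omega(h+\rho w)\big)\,d\rho.\tag{6}$$

For $i\in\Omega$ let $x_i^{\pm,\Omega}=\sup\{t:i\in S^\pm_\Omega(g-t)\}$. These numbers depend only on the data in $\Omega$, commute with the addition of a constant to those data, and lie within $8\beta$ of $g_i$. By Proposition 1 and (5),

$$x_i^{-,\Omega}\le x_i^*\le x_i^{+,\Omega},\qquad x_i^{+,\Omega}-x_i^{-,\Omega}=\int_{\mathbb R}\mathbf 1\{i\in\mathcal C_\Omega(g-t)\}\,dt.\tag{7}$$

We call $h$ *generic* if $H_h$ is injective. Almost every $h$ is generic.

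**Proposition 2** [13]. *In a finite undirected network, numbers $q_i$ with zero sum are the net outflows of a flow respecting the capacities if and only if, for every vertex set $W$, $|q(W)|$ is at most the capacity of the edges leaving $W$.*

We also use the standard decomposition of a flow into cycles and simple paths from sources to sinks, all following the direction of the flow.

## 3 The primal–dual scheme

In this section $A$ is any matrix and $Y$ is as in Section 2.1. We consider the primal–implicit scheme of [7] with quadratic fidelity.

**Algorithm 1**

Set $x^0=g$, $y^0=0$. For $k=0,1,2,\dots$ compute

$$y^{k+1}=P_Y(y^k+\tau_kAx^k),\tag{8}$$

$$x^{k+1}=\frac{x^k+\theta_k(g-A^Ty^{k+1})}{1+\theta_k}.\tag{9}$$

We make the following assumptions, where $a_0\le1/6$ will be fixed in the proofs.

A1 $\ \tau_k\theta_k=s>0$ for all $k$, and $s\|A\|^2\le1$.

A2 $\ 0<\theta_0\le1$, and $a_k:=1/\theta_{k+1}-1/\theta_k$ lies between $0$ and the constant $a_0$ of (3).

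A3 $\ \operatorname{dist}(y,Y^*)^2\le\kappa^2\,\Gamma(y)$ for all $y\in Y$.

To keep the two notations apart, we write $a^{(k)}$ for the increment in A2 from now on. Assumptions A1–A2 imply

$$\theta_i/\theta_j=\tau_j/\tau_i\le1+a_0|i-j|.\tag{10}$$

### 3.1 A dissipation estimate

Without extrapolation, the usual energy estimate contains a cross term which the small damping $\theta_k$ cannot absorb. We remove it by testing each step against a combination of all the iterates.

**Lemma 1** *There are numbers $m_j\ge0$, $j\in\mathbb Z$, decaying faster than any power of $|j|$, such that the operator*

$$(Mz)^k=z^k+\sum_jm_j(z^k-z^{k+j})$$

*has the following property. Let $\|K\|\le1$, let $(u^k)_{k\in\mathbb Z}$ have finite support, and let $v^k=v^\pm$ for all sufficiently large $\pm k$. Then*

$$\sum_k\Big[\langle u^k-u^{k-1}+K^Tv^k,(Mu)^k\rangle+\langle v^k-v^{k-1}-Ku^{k-1},(Mv)^k\rangle\Big]\ge\frac{\|v^+\|^2-\|v^-\|^2}{2}.\tag{11}$$

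*Proof.* Let $\chi\ge0$ be smooth, even and supported in $[-\pi/6,\pi/6]$. On $[-\pi/2,\pi/2]$ we have

$$(\chi*\chi)(t)=\sum_{j\ge0}c_j\cos((2j+1)t),\qquad c_j=\frac2\pi\Big(\int\chi(t)\cos((2j+1)t)\,dt\Big)^2.$$

The $c_j$ decay rapidly and their sum is $\int\chi^2$. For the indicator function of the interval, $2c_0=4/\pi>\pi/3=\int\chi^2$. We can therefore choose a smooth $\chi$ with $2c_0>\int\chi^2$, and scale it so that $c_0-\sum_{j\ge1}c_j=1$.

Put $m_j=c_j$ for odd $j\ge1$, $m_{-j-1}=c_j$ for even $j\ge2$, and $m_j=0$ otherwise. The symbol $\hat M(\omega)=1+\sum_jm_j(1-e^{\mathrm ij\omega})$ satisfies

$$\phi(\omega):=\operatorname{Im}\big(e^{\mathrm i\omega/2}\hat M(\omega)\big)=\sum_{j\ge0}(-1)^jc_j\sin\big((j+\tfrac12)\omega\big).$$

Thus $\phi$ is odd and equals $(\chi*\chi)((\pi-\omega)/2)$ on $[0,\pi]$. It is nonnegative there and vanishes on $[0,\pi/3]$.

Suppose first that $v^\pm=0$. By Parseval's identity, the sum in (11) is the average over $[-\pi,\pi]$ of

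$$2\phi\sin(\omega/2)\,(\|\hat u\|^2+\|\hat v\|^2)+\operatorname{Re}\Big[\big(\overline{\hat M}-e^{\mathrm i\omega}\hat M\big)\,\hat u^*K^T\hat v\Big].$$

Since $|\overline{\hat M}-e^{\mathrm i\omega}\hat M|=2|\phi|$, this is at least

$$|\phi|\,(2|\sin(\omega/2)|-1)(\|\hat u\|^2+\|\hat v\|^2)\ge0.$$

In general, multiply $v$ by the cutoff which equals $1$ on $[-R,R]$ and decreases linearly to $0$ at $\pm2R$. On the two ramps, $(Mv)^k=v^k+O(1/R)$ and $v^k-v^{k-1}=O(1/R)$. The ramps therefore contribute $\frac12(\|v^-\|^2-\|v^+\|^2)+O(1/R)$. The remaining terms converge to the sum in (11) as $R\to\infty$. □

Define $\bar y^0=0$ and $\bar y^{k+1}=(\bar y^k+\theta_ky^{k+1})/(1+\theta_k)$. Then $\bar y^k\in Y$ and $x^k=g-A^T\bar y^k$. We measure the error by

$$F_k=\|u^k\|^2+\|d^k\|^2+R_k,$$

where

$$u^k=\frac{\sqrt s}{\theta_k}(x^k-x^*),\qquad d^k=y^k-\bar y^k,\qquad R_k=\frac{s}{\theta_k^2}\,\ell(\bar y^k).$$

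In particular,

$$\Gamma(\bar y^k)=\frac{\theta_k^2}{s}\Big(\tfrac12\|u^k\|^2+R_k\Big).\tag{12}$$

**Lemma 2** *Assume A1–A2, with $a_0$ below an absolute constant. Then, for $0\le p\le q$,*

$$\sum_{k=p}^q\theta_kF_k\le C\operatorname{dist}(y^p,Y^*)^2+C\mathcal B,\qquad \mathcal B=\sum_{k=p}^q\Big[\frac1{(1+k-p)^4}+\frac1{(1+q-k)^4}\Big]F_k.\tag{13}$$

*Proof.* Let $y^*$ be the projection of $y^p$ onto $Y^*$. Put $v^k=y^k-y^*$, $\bar v^k=\bar y^k-y^*$ and $K=\sqrt sA$. Then $K^T\bar v^k=-\theta_ku^k$, so that $\|K^Tv^k\|^2\le2F_k$. For $k\ge1$ the iteration reads

$$u^k-u^{k-1}+K^Tv^k=-\gamma_ku^k,\qquad v^k-v^{k-1}-Ku^{k-1}=-r^k,\tag{14}$$

where $\gamma_k=(1-a^{(k-1)})\theta_k$ and the second equation defines $r^k$. The variational inequality for the projection (8) becomes

$$\langle r^k,y^k-y\rangle\ge\tau_{k-1}\big(\ell(y^k)-\ell(y)\big)\qquad\text{for all }y\in Y.\tag{15}$$

Set

$$N_k=\langle r^k,v^k\rangle,\qquad L_k=\tau_k\ell(y^k),\qquad U_k=\theta_k\|u^k\|^2.$$

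By (15), $N_k\ge\tau_{k-1}\ell(y^k)\ge L_k/2$. Since $\ell$ is affine,

$$(1+\theta_{k-1})\ell(\bar y^k)=\ell(\bar y^{k-1})+\theta_{k-1}\ell(y^k).\tag{16}$$

This gives $L_k\le2R_k$, which also holds for $k=0$. Below, $\sum'$ denotes summation over $p<k\le q$, and $[k]$ is the point of $[p,q]$ nearest to $k$.

We apply Lemma 1 to $\tilde u^k=u^k\mathbf 1\{p\le k\le q\}$ and $\tilde v^k=v^{[k]}$. Consider first the indices outside $(p,q]$. The left factor of the first inner product in (11) has norm at most $C\sqrt{F_p}$ for $k\le p$, and at most $C\sqrt{F_q}$ for $k>q$. The second inner product vanishes except at $k=q+1$, where it equals $-\langle u^q,(MK^T\tilde v)^{q+1}\rangle$. By the decay of the $m_j$, these indices contribute at most $C\mathcal B$. Hence

$$\tfrac12\|v^q\|^2+{\sum}'\Big[\gamma_k\langle u^k,(M\tilde u)^k\rangle+\langle r^k,(M\tilde v)^k\rangle\Big]\le\tfrac12\|v^p\|^2+C\mathcal B.\tag{17}$$

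For $p<k\le q$, inequalities (10) and (15) give

$$\langle r^k,(M\tilde v)^k\rangle\ge N_k+\sum_jm_j\big[(1-a_0)L_k-(1+a_0|j|)L_{[k+j]}\big].$$

Similarly, using $2\langle u,u-u'\rangle\ge\|u\|^2-\|u'\|^2$,

$$\gamma_k\langle u^k,(M\tilde u)^k\rangle\ge(1-a_0)U_k+\tfrac12\sum_jm_j\big[(1-a_0)U_k-(1+a_0|j|)U_{[k+j]}\big].$$

We have $\sum'L_{[k+j]}\le\sum'L_k+|j|(L_p+L_q)$, and the same holds for $U$. Thus the sum in (17) is at least $(1-Ca_0)\sum'(N_k+U_k)-C(F_p+F_q)$. For small $a_0$ we obtain

$$\|v^q\|^2+{\sum}'(N_k+U_k)\le\|v^p\|^2+C\mathcal B.\tag{18}$$

Next, multiply (16) by $s/\theta_{k-1}^2$. The coefficient of $R_k$ is $(1+\gamma_k)(1-a^{(k-1)}\theta_k)\ge1+\theta_k/2$. Therefore

$$\tfrac12{\sum}'\theta_kR_k\le R_p+{\sum}'N_k.\tag{19}$$

It remains to control $d^k$. Put $P_k=\|v^k\|^2-\|d^k\|^2$. Since $v^k-\bar v^{k-1}=(1+\theta_{k-1})d^k$, expanding the squares gives

$$2\langle v^k-v^{k-1},\bar v^{k-1}\rangle\le P_k-P_{k-1}-2\theta_{k-1}\|d^k\|^2.$$

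By (14), and by (15) with $y=\bar y^{k-1}$, the left-hand side is at least $-2(U_{k-1}+N_k+\theta_{k-1}R_{k-1})$. Summing,

$$2{\sum}'\theta_k\|d^k\|^2\le\|v^q\|^2+\|d^p\|^2+2{\sum}'(U_{k-1}+N_k+\theta_{k-1}R_{k-1}).$$

Together with (18) and (19), this proves (13). □

### 3.2 The convergence rate

**Theorem 1** *There are absolute constants $a_0,\epsilon,C>0$, with $a_0\le\epsilon/16$, such that under A1–A3*

$$\|x^k-x^*\|^2\le\frac{CW}{\theta_0}\exp\Big(-\epsilon\sum_{j<k}\mu_j\Big),\qquad \mu_j=\Big(\frac1{\theta_j}+\frac{\kappa^2}{\tau_j}\Big)^{-1},$$

*where $W=\operatorname{diam}(Y)^2/s+\max_Y\Gamma$.*

*Proof.* By (12) and A3,

$$F_k\le\frac{2sW}{\theta_k^2},\qquad\operatorname{dist}(y^k,Y^*)^2\le2\|d^k\|^2+2\kappa^2\Gamma(\bar y^k)\le\frac{2\theta_kF_k}{\mu_k}.\tag{20}$$

Fix an index $\bar k$ and define

$$\Theta_k=\sum_{j<k}\mu_j,\qquad w_k=e^{-\epsilon|\Theta_k-\Theta_{\bar k}|},\qquad S=\sum_kw_k\theta_kF_k.$$

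We first check that $S<\infty$ when $a_0\le\epsilon/16$. If $\inf\theta_k>0$, then $F_k$ is bounded and $w_k$ decays geometrically. Otherwise $\mu_k\ge\theta_k/2$ for large $k$, while A2 gives $\theta_k^{-2}\le\theta_0^{-2}\exp(2a_0\sum_{j<k}\theta_j)$. The terms of $S$ are then $O\big(\theta_k\exp(-\frac\epsilon4\sum_{j<k}\theta_j)\big)$, which is summable. In both cases $w_k\to0$.

For $0<\rho<1$, the set $\{k\ge0:w_k>\rho\}$ is a finite interval $[p(\rho),q(\rho)]$. We apply (13) to it and integrate in $\rho$. The left-hand side becomes $S$.

Since $\mu_{j-1}\le2\mu_j$, the set $\{\rho<w_k:p(\rho)=j\}$ has length at most $2\epsilon\mu_jw_k$ for $j\ge1$. The same bound holds for $\{\rho<w_k:q(\rho)=j\}$ and all $j$. The set $\{\rho:p(\rho)=0\}$ has length $w_0$. Using (20) and $\mu_j\le\theta_j\le(1+|j-k|)\theta_k$, we find

$$S\le C\epsilon S+Cw_0\Big(\operatorname{diam}(Y)^2+\sum_k\frac{F_k}{(1+k)^4}\Big)\le C\epsilon S+\frac{CsW}{\theta_0^2}\,w_0.$$

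Choose $\epsilon$ so that $C\epsilon\le1/2$, and then decrease $a_0$ if necessary. Since $\theta_{\bar k}F_{\bar k}\le S$ and $\|x^{\bar k}-x^*\|^2\le\theta_{\bar k}^2F_{\bar k}/s$, the claim follows. □

**Remark.** The algorithm does not use $\kappa$, and the dual solution need not be unique.

## 4 Application to Total Variation denoising

We return to (1)–(2) and estimate $\kappa$.

### 4.1 Influence of distant pixels

Let $N\ge10$ be a power of ten, and set

$$I=V\cap B(0,N),\qquad O=V\setminus B(0,10N),\qquad \Omega=V\setminus(I\cup O),$$

$$\Sigma=\{i\in V:3N\le|i|\le8N\}.$$

We assume that $I$ and $O$ are nonempty, since otherwise the quantity to be estimated in (21) vanishes.

Let $\mathcal E^{\pm\pm}$ be the minimum of $H_h$ over the sets which contain ($+$) or avoid ($-$) $I$ and $O$, in this order. Following [2], define the surface tension

$$T=\mathcal E^{+-}+\mathcal E^{-+}-\mathcal E^{++}-\mathcal E^{--}.$$

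It does not depend on the values of $h$ in $I$. It is the total increment of $G_{V\setminus O}(h+\rho\mathbf 1_I)$ as $\rho$ runs over $\mathbb R$, so (6) gives

$$T=\int_{\mathbb R}|\mathcal C_{V\setminus O}(h+\rho\mathbf 1_I)\cap I|\,d\rho\ge0.$$

Let $h$ be Gaussian with any mean and covariance $\sigma^2\mathrm{Id}$. Its average over $I$ has density at most $3N/\sigma$ and is independent of the orthogonal components. Hence

$$\mathbb E|\mathcal C_{V\setminus O}(h)\cap I|\le\frac{3N}{\sigma}\,\mathbb ET.\tag{21}$$

To bound $T$, fix a generic $h$ and write $S^\pm=S^\pm_\Omega(h)$ and $\mathcal C=\mathcal C_\Omega(h)$. For $i\in\mathcal C$ and $X\subset\mathcal C$ put

$$q_i=h_i+\beta(\{i\},S^-)-\beta(\{i\},V\setminus S^+),\qquad b(X)=\beta(X,\mathcal C\setminus X).$$

A direct computation shows that

$$H_h(S^-\cup X)-H_h(S^-)=b(X)-q(X),\qquad H_h(S^+\setminus X)-H_h(S^+)=b(X)+q(X).\tag{22}$$

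**Lemma 3** *The graph induced on $\mathcal C$, with capacities $\beta_e$, carries a flow with net outflow $q_i$ at each $i\in\mathcal C\cap\Omega$. Moreover, the simple paths from $I$ to $O$ in $\mathcal C$ can be given nonnegative weights, of total at least $T$, such that:*

1. *the paths through any pixel of $\Omega$ weigh at most $8\beta$;*
2. *the paths meeting any $X\subset\mathcal C\cap\Omega$ weigh at most $b(X)-|q(X)|$.*

*Proof.* Contract $I$ and $O$ to single vertices. By (22) and minimality, $|q(X)|\le b(X)$ for $X\subset\mathcal C\cap\Omega$. By Proposition 2, the possible outflows $\Phi$ from $I$ are therefore characterized by

$$|\Phi+q(X\setminus I)|\le b(X)\qquad\text{for all }I\subset X\subset\mathcal C\setminus O.$$

The upper bound on $\Phi$ minus the lower bound equals $\min(b-q)+\min(b+q)$, with the minima over these sets $X$. By (22), this is at least $T\ge0$.

Let $f^1,f^2$ be flows with the largest and the smallest $\Phi$. Decompose $f^1-f^2$ into cycles and paths from $I$ to $O$. Claim 1 follows from $|f^1_e-f^2_e|\le2\beta$.

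For claim 2, orient the edges between $X$ and $\mathcal C\setminus X$ outwards if $q(X)\ge0$, and inwards otherwise. For $l=1,2$, the nonnegative numbers $\beta_e-f^l_e$ on these edges sum to $b(X)-|q(X)|$. Hence the sum of $|f^1_e-f^2_e|$ over them is at most twice this quantity. Every path meeting $X$ uses at least two of these edges. □

For $L\ge1$, let $p^L=p^L(h)$ minimize

$$\sum_{e\subset\mathcal C}\psi_e((Ap)_e)-\langle q,p\rangle+\frac{\|p\|^2}{2L^2},\qquad\psi_e(t)=\max_{|f|\le\beta_e}\big(ft-\tfrac12f^2\big),$$

among the vectors supported in $\mathcal C\cap\Sigma$. Inserting the flow of Lemma 3 in the definition of $\psi_e$ shows that the minimum lies in $[-4\beta^2|\mathcal C\cap\Sigma|,0]$. Doubling $L$ lowers the minimum by at least $\frac38L^{-2}\|p^L\|^2$. Thus, summing over the powers of two,

$$\sum_LL^{-2}\|p^L\|^2\le11\beta^2|\mathcal C\cap\Sigma|.$$

By the Cauchy–Schwarz inequality, for any $J$ distinct powers of two,

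$$\frac1J\sum_L\frac{\|p^L\|_1}{L}\le\frac{C}{\sqrt J}\,|\mathcal C\cap\Sigma|.\tag{23}$$

**Lemma 4** *Let $L\le N/3$ be a positive integer, $4N\le|z|\le7N$ and $0<\eta\le1$. Put $Q=V\cap B(z,2L)$, $Q^+=V\cap B(z,3L)$ and $w=(\eta/L)\mathbf 1_Q$. Let $\varsigma=\pm1$, and suppose that $h$ and $h'=h+\varsigma w$ are generic. Then the weight $\Phi_z$ of the paths of Lemma 3 meeting $B(z,L)$ satisfies*

$$L\Phi_z\le\eta\int_0^1|\mathcal C_\Omega(h+\rho\varsigma w)\cap Q|\,d\rho+C\eta|\mathcal C\cap Q^+|+\frac{C}{\eta^2L}\sum_{i\in Q}\big(|p^L_i(h)|+|p^L_i(h')|\big).$$

*Proof.* Changing the sign of a generic field preserves $\mathcal C$ and changes the signs of $q$ and $p^L$. We may therefore take $\varsigma=1$. Primes refer to $h'$. By monotonicity, $\mathcal C$ is the disjoint union of

$$D=\mathcal C\cap\mathcal C'=S^+\setminus S'^-\qquad\text{and}\qquad X=\mathcal C\cap S'^-\subset\Omega.$$

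By (22), (4) and the minimality of $S'^+$,

$$b(X)-q(X)=H_h(S^+\cap S'^-)-H_h(S^-)\le G_\Omega(h')-G_\Omega(h).$$

A path which meets $B(z,L)$ and avoids $X$ has at least $L$ pixels in $D\cap Q$. Hence Lemma 3 and (6) give

$$L\Phi_z\le\eta\int_0^1|\mathcal C_\Omega(h+\rho w)\cap Q|\,d\rho+8\beta|D\cap Q|.\tag{24}$$

To estimate $|D\cap Q|$, redefine $p=p^L(h)$ to be $+\infty$ on $S^-$ and $-\infty$ outside $S^+$, and do likewise for $p'$. The optimality condition is then

$$L^{-2}p_i+\sum_{j\sim i}\operatorname{clip}(p_i-p_j)=h_i,\qquad i\in\mathcal C\cap\Sigma,$$

where clip is the projection onto $[-\beta_{ij},\beta_{ij}]$.

Let $\zeta=p'-p$ on $D$. If $i\in D$ and $j\notin D$, then $p'_j=+\infty$ or $p_j=-\infty$, so $\operatorname{clip}(p'_i-p'_j)\le\operatorname{clip}(p_i-p_j)$. Subtracting the two optimality conditions gives

$$L^{-2}\zeta_i+\sum_{j\sim i,\ j\in D}\lambda_{ij}(\zeta_i-\zeta_j)\ge w_i,\qquad i\in D\cap\Sigma,\tag{25}$$

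with $\lambda_{ij}=\lambda_{ji}\in[0,1]$. Since $\zeta=0$ on $D\setminus\Sigma$, a negative minimum of $\zeta$ would contradict (25). Thus $\zeta\ge0$.

Let $\varphi_i=\min\{L,(3L-|i-z|)_+\}$ and $\chi=(\eta^2\varphi-\zeta)_+$. Then $\chi$ is supported in $D\cap Q^+\subset\Sigma$, and $\zeta\chi\le\eta^4L^2/4$. On each edge of $D$,

$$(A\zeta)_e(A\chi)_e\le\eta^2|(A\chi)_e|-|(A\chi)_e|^2\le\eta^4/4.$$

Multiplying (25) by $\chi_i$ and summing, we get

$$\frac\eta L\sum_{i\in D\cap Q}(\eta^2L-\zeta_i)\le3\eta^4|D\cap Q^+|.$$

Hence $|D\cap Q|\le3\eta|\mathcal C\cap Q^+|+(\eta^2L)^{-1}\sum_{D\cap Q}\zeta_i$. Substitution in (24) completes the proof. □

We abbreviate $x_i^{\pm,V\cap B(i,R)}$ to $x_i^{\pm,R}$.

**Proposition 3** *For every pixel $i$ and every power of ten $R$,*

$$\mathbb E(x_i^{+,R}-x_i^{-,R})\le CR^{-9}.$$

*Proof.* Let $h=g-t$. In Lemma 4, choose the sign $\varsigma$ so that $\varsigma\langle h-\mathbb Eh,w\rangle\le0$. For $0\le\rho\le1$, the shift $\rho\varsigma w$ then increases $\|h-\mathbb Eh\|^2$ by at most $\|w\|^2\le25$. Changing variables separately for the two signs gives

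$$\mathbb E\,\Psi(h+\rho\varsigma w)\le2e^{13/\sigma^2}\,\mathbb E\,\Psi(h)\qquad\text{for all measurable }\Psi\ge0.\tag{26}$$

Let $z$ run over the points of $L\mathbb Z^2$ with $4N\le|z|\le7N$. A path from $I$ to $O$ visits every sphere with integer radius in $[5N,6N]$, so it meets at least $N/(3L)$ of the boxes $B(z,L)$. Therefore $NT\le3\sum_zL\Phi_z$. The boxes $B(z,3L)$ have bounded overlap, so Lemma 4 and (26) yield

$$N\,\mathbb ET\le C\eta\,\mathbb E|\mathcal C\cap\Sigma|+C\eta^{-2}L^{-1}\,\mathbb E\|p^L\|_1.$$

We average over the $J\ge c\log N$ powers of two not exceeding $N/3$ and take $\eta=J^{-1/6}$. By (21) and (23),

$$\mathbb E|\mathcal C_{V\setminus O}(h)\cap I|\le C(\log N)^{-1/6}\,\mathbb E|\mathcal C_\Omega(h)\cap\Sigma|.\tag{27}$$

Let $\mathsf m(N)$ be the supremum, over all graphs and images, of the integral in $t$ of the left-hand side. It is finite by (7).

The set $\Sigma$ is covered by a bounded number of boxes $B(z,N/10)$ with $V\cap B(z,N)\subset\Omega$. Hence (5) and (27) imply

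$$\mathsf m(N)\le C(\log N)^{-1/6}\,\mathsf m(N/10).$$

The factor tends to zero, so $\mathsf m(N)$ decays faster than any power of $N$. The claim follows from (7) by translation. □

### 4.2 Almost flat zones

**Definition 1** *The $\delta$-zones of $x^*$ are the connected components of the graph obtained by keeping only the edges with $|(Ax^*)_e|\le\delta$.*

**Theorem 2** *There are $\delta,c,C>0$, depending only on $\beta$ and $\sigma$, with the following properties. Let $\Lambda$ be the largest cardinality of a $\delta$-zone. Then $\mathbb P(\Lambda>L)\le Cne^{-cL}$ for all $L$, and A3 holds with $\kappa=C\Lambda$.*

*Proof.* Let $R$ be a power of ten, $\varepsilon=R^{-6}$ and $\delta=\varepsilon/(10R+1)^2$. Call $z\in R\mathbb Z^2$ *good* if, for all $i,j\in V\cap B(z,5R)$,

$$x_i^{+,R}-x_i^{-,R}\le\varepsilon,\qquad\text{and}\qquad|x_i^{+,R}-x_j^{+,R}|>2\varepsilon\ \text{ whenever }|i-j|>2R.$$

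By Proposition 3 and Markov's inequality, the first condition fails with probability at most $C/R$. The two variables in the second condition are independent. Each commutes with adding a constant on its box, and so has density at most $3R/\sigma$. Thus the second condition fails with probability at most $CR^5\varepsilon=C/R$. Whether $z$ is good depends only on the data in $B(z,6R)$.

Let $Z$ be a $\delta$-zone with more than $(10R+1)^2$ pixels which meets $B(z,R)$. It contains a simple path inside $B(z,5R)$ whose endpoints satisfy $|i-j|\ge4R$. Then $|x^*_i-x^*_j|\le\varepsilon$, and (7) shows that $z$ is not good.

Consequently, the image of $Z$ under $i\mapsto R\lfloor i/R\rfloor$ is a connected set of at least $|Z|/R^2$ bad points of the eight-neighbour lattice $R\mathbb Z^2$. There are at most $(8e)^m$ connected sets of size $m$ through a given point. Each contains at least $m/169$ points at mutual distance at least $13R$, and the corresponding events are independent. Fixing $R$ large and summing over the pixels gives the tail bound.

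For the error bound, take $y\in Y$ and $y^*\in Y^*$. Split $y^*-y=f^{\rm in}+f^{\rm out}$, where $f^{\rm in}$ is the part on the edges with $|(Ax^*)_e|\le\delta$. Since $\ell(y)=\sum_e|(Ax^*)_e|\,|y^*_e-y_e|$, we have

$$\|f^{\rm out}\|^2\le2\beta\,\ell(y)/\delta,\qquad\text{and hence}\qquad\|A^Tf^{\rm in}\|^2\le C\,\Gamma(y).$$

Remove the cycles from a decomposition of $f^{\rm in}$ and call the result $f$. Then $A^Tf=A^Tf^{\rm in}$, and each $f_e$ lies between $0$ and $f_e^{\rm in}$. Thus $y+f+f^{\rm out}\in Y^*$.

A zone $Z$ has at most $4|Z|$ edges, and on each of them $|f_e|\le\sum_{i\in Z}|(A^Tf)_i|$. It follows that $\|f\|^2\le4\Lambda^2\|A^Tf\|^2\le C\Lambda^2\Gamma(y)$. □

### 4.3 Rates independent of the image size

**Theorem 3** *Apply Algorithm 1 with steplengths (3) to (1)–(2). For every pixel $i$ and every $k\ge1$,*

$$\mathbb E|x_i^k-x_i^*|^2\le\begin{cases}C\exp(-ck^{\nu(\alpha)}),&0\le\alpha<1,\\[2pt] Ck^{-\epsilon/(8a)},&\alpha=1.\end{cases}$$

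*Here $\epsilon$ is the absolute constant of Theorem 1, and $c,C$ depend only on $\beta,\sigma,s,a,\alpha$.*

*Proof.* The sequences (3) satisfy A1–A2. We have $W\le C(n+\|g\|_1)$, so $\mathbb EW\le Cn$. Also $|x_i^k-x_i^*|\le16\beta$ always. Splitting according to whether $\Lambda\le L$, Theorems 1 and 2 give

$$\mathbb E|x_i^k-x_i^*|^2\le Cn\Big[\exp\Big(-\frac\epsilon2\sum_{j<k}\min\Big\{\theta_j,\frac{\tau_j}{CL^2}\Big\}\Big)+e^{-cL}\Big].\tag{28}$$

If $\alpha<1$, the sum is at least $c\min\{k^{1-\alpha},k^{1+\alpha}/L^2\}$, and we take $L=k^{(1+\alpha)/3}$.

If $\alpha=1$, we take $L=k^{1/4}$. For large $k$ and $j\ge\sqrt k$ the minimum is then $\theta_j$, so the sum is at least $(2a)^{-1}\log k-C$.

Thus (28) is at most $Cn\varepsilon_k$, with $\varepsilon_k=\exp(-ck^{\nu(\alpha)})$ or $\varepsilon_k=k^{-\epsilon/(4a)}$, respectively. In particular, $x_i^k\to x_i^*$ in mean square.

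It remains to remove the factor $n$. Information travels by one edge per iteration. Hence $x_i^k$ and $x_i^{2k}$ are also iterates for the subgraph induced on $V\cap B(i,2k)$. This subgraph satisfies the same hypotheses and has at most $25k^2$ pixels. Comparing both iterates with its minimizer gives

$$\mathbb E|x_i^{2k}-x_i^k|^2\le Ck^2\varepsilon_k.$$

We sum the square roots of these bounds over $k,2k,4k,\dots$ and use $a\le\epsilon/16$ when $\alpha=1$. This proves the theorem. □

Markov's inequality gives the following consequence.

**Corollary 1** *Under the hypotheses of Theorem 3, let $\alpha=1/2$ and $0<\varepsilon\le1/2$. If $k\ge C\log^2(n/\varepsilon)$, then $\|x^k-x^*\|\le\varepsilon$ with probability at least $1-\varepsilon$.*

## 5 Optimality of the steplength sequences

In this section $V$ is a square grid with four-neighbour edges, $\beta_e=\beta$, and $\tilde x\in[0,1]^V$ is arbitrary.

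We enlarge the class of algorithms. The steps $\tau_k,\theta_k$ are any positive numbers, and $x^k$ in (8) is replaced by $x^k+\omega_k(x^k-x^{k-1})$, with $\omega_k\in[0,1]$ and $x^{-1}=x^0$. This includes the extrapolated schemes of [10]. Without the projection, the dual and primal errors are described by the polynomials

$$e_{j+1}=e_j-\tau_j\lambda\big(p_j+\omega_j(p_j-p_{j-1})\big),\qquad p_{j+1}=\frac{p_j+\theta_je_{j+1}}{1+\theta_j},\tag{29}$$

where $e_0=p_0=p_{-1}=1$. Note that $p_k(\lambda)$ has degree at most $k$ and that $p_k(0)=1$.

**Definition 2** *Fix $b,\tau_*>0$. A choice of parameters is stable up to step $k$ if $\tau_0\ge\tau_*$ and $|e_j(\lambda)|\le k^b$ for all $j\le k$ and $\lambda\in[0,4]$.*

**Lemma 5** *Let $2\le q\le k$, and consider a square of $(q+3)^2$ pixels. There is an event of probability at least $k^{-Cq}$, depending only on the data in that square, on which every choice of parameters stable up to step $k$ gives*

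$$\sum_{i\text{ in the square}}|x_i^k-x_i^*|^2\ge k^{-C}\max_{\zeta^{4q}=1,\ \zeta\ne1}\big|p_k(2-\zeta-\zeta^{-1})\big|^2.$$

*Proof.* Let $Z$ be the boundary of the concentric square of $(q+1)^2$ pixels. It is a cycle of length $4q$, and each of its pixels has two neighbours outside $Z$.

Declare the neighbours enclosed by $Z$ to be *low*. Declare the exterior neighbours *high*, except for one low neighbour at each corner. Every pixel of $Z$ then has one high and one low neighbour. We require $g\ge25\beta+\beta/\tau_*$ at the high pixels and $g\le-25\beta-\beta/\tau_*$ at the low ones.

Let $A_Z$ be the difference matrix of the cycle. The nonzero eigenvalues of $A_Z^TA_Z$ are the numbers $2-\zeta-\zeta^{-1}$ in the statement, and they are at least $q^{-2}$. We also require that all coefficients of $g|_Z$ in a fixed orthonormal eigenbasis lie in $[\varepsilon,2\varepsilon]$, where

$$\varepsilon=\frac{\beta}{8k^bq^{3/2}}.$$

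Then $\|g|_Z\|\le\beta$. The requirements hold together with probability at least $c^q\varepsilon^{4q}\ge k^{-Cq}$.

The iterates and $x^*$ stay within $4\beta$ of $g$ in the maximum norm, and the extrapolated iterates stay within $12\beta$. Hence the dual variables on the edges leaving $Z$ are saturated from the first step onwards, with the same signs as in every dual solution. Their contributions cancel at each pixel of $Z$. The iteration and the minimizer on $Z$ are therefore those of the isolated cycle.

Write $g|_Z=\bar g\mathbf 1+A_Z^Tz$, where $\bar g$ is the mean and $z$ has minimal norm. Then $\|z\|\le4\varepsilon q^{3/2}=\beta/(2k^b)$, so $x^*=\bar g$ on $Z$. By induction and stability, the projection is inactive on the cycle up to step $k$, and there

$$y^j=z-e_j(A_ZA_Z^T)z,\qquad x^j-x^*=p_j(A_Z^TA_Z)(g|_Z-\bar g\mathbf 1).$$

The claim follows because all the coefficients of $g|_Z$ are at least $\varepsilon$. □

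### 5.1 A priori sequences

**Theorem 4** *Consider Algorithm 1 with steplengths (3) on the square grid. For $k\ge C$ and $n\ge k^2$,*

$$\frac1n\,\mathbb E\|x^k-x^*\|^2\ge\begin{cases}\exp(-Ck^{\nu(\alpha)}\log k),&0\le\alpha<1/2,\\ \exp(-Ck^{\nu(\alpha)}),&1/2\le\alpha<1,\\ ck^{-2/a},&\alpha=1.\end{cases}$$

*Proof.* With probability at least $c$, the data at the four neighbours of a given interior pixel $i$ exceed $g_i+24\beta+\beta/s$. Its edges are then saturated from the first step onwards, and

$$|x_i^k-x_i^*|=4\beta\prod_{j<k}(1+\theta_j)^{-1}\ge4\beta\exp\Big(-\sum_{j<k}\theta_j\Big).$$

This proves the last two bounds.

For the first bound we need stability. Let $0<\lambda\le4$; then $s\lambda\le1$, because $\|A\|^2\ge4$. With $\Delta_j=e_{j+1}-e_j$ and $\gamma_j$ as in (14), the recursion (29) gives

$$(1+\gamma_{j+1})\Delta_{j+1}=\Delta_j-s\lambda e_{j+1}.$$

Set $\gamma_0=0$ and

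$$\mathcal H_j=\Big(1+\frac{\gamma_j}2\Big)\frac{\Delta_j^2}{s\lambda}+e_je_{j+1}\ \ge\ \frac12\Big(e_j^2+\frac{\Delta_j^2}{s\lambda}\Big).$$

Multiply the recursion by $\Delta_{j+1}+\Delta_j$ and use $2\Delta_{j+1}(\Delta_{j+1}+\Delta_j)\ge\Delta_{j+1}^2-\Delta_j^2$. This yields $\mathcal H_{j+1}\le(1+|\gamma_{j+1}-\gamma_j|)\mathcal H_j$. For $j\ge1$, $\gamma_j$ is a product of two bounded monotone sequences, so it has bounded variation. Since $\mathcal H_0=1$, we obtain $|e_j|\le C$.

Now let $\alpha<1/2$ and $q=\lceil k^{(1+\alpha)/3}\rceil$. The smallest positive eigenvalue $\lambda$ of the cycle is at most $3/q^2$. For large $k$ we therefore have $6\tau_j\lambda\le\theta_j$ for all $j<k$, and so $(2+\theta_j)(1-2\tau_j\lambda)\ge2$. Induction in (29) shows that

$$0<e_j\le p_j\le2e_j,\qquad e_{j+1}\ge(1-2\tau_j\lambda)e_j.$$

Hence $p_k(\lambda)\ge\exp(-Ck^{1+\alpha}/q^2)\ge\exp(-Ck^{\nu(\alpha)})$. We conclude by applying Lemma 5 to $cn/q^2$ disjoint squares. □

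### 5.2 Adaptive rules

**Lemma 6** *There is an absolute constant $C_0$ with the following property. Let $k\ge2$ and $Q=\lceil C_0\sqrt{k\log k}\,\rceil$. For every polynomial $p$ of degree at most $k$ with $p(0)=1$, some root of unity $\zeta$ of prime order at most $Q$ satisfies*

$$|p(2-\zeta-\zeta^{-1})|\ge e^{-CQ}.$$

*Proof.* Let $m$ be the number of primes $q\le Q$, and set

$$P(t)=t^kp(2-t-t^{-1}),\qquad\Pi(t)=\prod_{q\le Q\text{ prime}}\frac{t^q-1}{t-1}.$$

By Chebyshev's estimates, $m\le CQ/\log Q$ and $\deg\Pi\ge cQ^2/\log Q$. For large $C_0$ it follows that $\deg\Pi>2k\ge\deg P$. The roots of $\Pi$ are simple, so Lagrange interpolation gives

$$1=P(1)=\sum_{\Pi(\zeta)=0}\frac{P(\zeta)\,\Pi(1)}{(1-\zeta)\,\Pi'(\zeta)}.$$

We have $\Pi(1)\le Q^m$. If $\zeta$ has order $q$, then $|\zeta^{q'}-1|\ge4/q$ for every prime $q'\ne q$. Therefore

$$|(1-\zeta)\Pi'(\zeta)|=q\prod_{q'\ne q}\Big|\frac{\zeta^{q'}-1}{\zeta-1}\Big|\ge Q^{-m}.$$

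There are at most $Q^2$ roots, so one of them satisfies $|P(\zeta)|\ge Q^{-2m-2}\ge e^{-CQ}$. □

**Theorem 5** *Consider (1)–(2) on the square grid. There is a constant $C$, depending only on $\beta,\sigma,b,\tau_*$, such that the following holds for $k\ge C$ and $\varepsilon_k=\exp(-C\sqrt k\log^{3/2}k)$. With probability at least $1-1/(n\varepsilon_k)$,*

$$\frac1n\|x^k-x^*\|^2\ge\varepsilon_k$$

*simultaneously for all choices of $(\tau_j,\theta_j,\omega_j)$ which are stable up to step $k$. In particular, the bound applies to stable choices depending on the data.*

*Proof.* We may assume that $n\varepsilon_k>1$. Take $Q$ from Lemma 6 and select $cn/Q^2$ disjoint squares of side $Q+3$. For each prime $q\le Q$, let $X_q$ count the squares in which the event of Lemma 5 occurs at a prescribed position.

Each $X_q$ is a sum of independent indicators, and its mean is at least $nk^{-C'Q}$ for some constant $C'$. By Chebyshev's inequality, all the $X_q$ are at least $\frac12nk^{-C'Q}$, except with probability $4Qk^{C'Q}/n$.

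On this event, consider any stable choice of parameters. Lemma 6, applied to its polynomial $p_k$, provides a prime $q$. By Lemma 5, each square counted by $X_q$ contributes at least $k^{-C}e^{-CQ}$ to $\|x^k-x^*\|^2$. Since $Q\log k\le C\sqrt k\log^{3/2}k$, the theorem follows. □

## 6 Conclusions

Two effects compete in PDHG on a noisy image. Small primal steps slow down isolated pixels, which gives the exponent $1-\alpha$. Small dual steps slow down rare long flat zones, which gives $(1+\alpha)/3$. The effects balance at $\alpha=1/2$, just outside the condition $\sum\theta_k^2<\infty$ used for the implicit scheme in [7]. No stable adaptive rule attains a better exponent on large images.

The results have several limits.

- The statements on noisy images concern anisotropic TV and Gaussian noise. They do not cover isotropic TV, deblurring, or the Poisson and impulse noise models of [7].
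- The conditions $s\|A\|^2\le1$ and $a\le a_0$ do not include the tuned parameter values of [7,21].
- The constants are not optimized, and they deteriorate quickly as $\beta/\sigma$ grows.
- Theorem 5 does not restrict steplengths which vary from pixel to pixel.
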